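# A Counterexample and a Short Corrected Proof for a Regret Bound in Multi-robot Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*— Santos, Madhushani, Benevento and Leonard state a regret bound for two algorithms that cover a domain while learning its density with a Gaussian process. We show that the bound is false as stated, already for one robot and two points. With their squared-exponential kernel, its explicit form fails at a finite horizon. With a rank-two kernel, and with negative density estimates truncated at zero, the regret is linear with probability above 1/5. The published proof tacitly assumes that every iteration includes a sufficiently informative measurement. We give a short, self-contained proof of the bound, with the same constants, under a weaker form of that condition. The other assumptions are the original ones: a known prior, a finite domain, a nonnegative density, and globally optimal coverage of the estimate. If every iteration measures a point of maximal variance, the factor depending on the team size disappears.**

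## I. INTRODUCTION

In coverage control, robots place themselves so that the important parts of a domain lie close to some member of the team [2]. When the density describing importance is unknown, it has to be learned from measurements. The price of learning is the *regret*, the accumulated excess of the coverage cost over its optimum.

Santos, Madhushani, Benevento and Leonard [1] propose two algorithms for this task, Lookahead Estimate Coverage (LEC) and Voronoi Estimate Coverage (VEC). In both, a robot stops between a good point for coverage and a good point for estimation, and takes its measurement there. Theorem 1 of [1] asserts that the regret after $T$ iterations is of order $\sqrt T$, up to logarithmic and information-gain factors and a term that pays for the detours.

The aim of this paper is a simpler proof of that theorem. For the statement as printed this is impossible, because the statement is false. The stopping points may stay away from an uncertain region forever, in which case the region is never learned. We prove the following instead.

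- **The corrected bound (Theorem 1).** Both inequalities of [1] hold, with their constants, under the assumptions of [1] and one additional sampling condition. The published proof uses a stronger form of this condition without stating it. Our proof follows a single measurement per iteration and needs only one determinant, a Gaussian tail bound and the expansion of a square.
- **The counterexample (Theorem 2).** The additional condition cannot simply be omitted.

Sections II and III set up the coverage cost and the Gaussian model. Section IV recalls the algorithms and proves the corrected bound. Section V contains the counterexample, and Section VI concludes.

### A. Related Work

The combination of confidence intervals with an information-gain bound is due to Srinivas et al. [3]. Lemmas 1 and 2 below are forms of their lemmas, reproved here. Monotonicity of the posterior variance is a standard tool for batches of measurements, used for example in [10].

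The closest work is [1] and its predecessor by Benevento et al. [4]. From them we take the comparison of costs through a lower confidence bound, and from [1] the expansion around the centroids. In [4], one robot is reserved for measuring the most uncertain point. Du et al. [5] likewise add a measurement at that point and prove a no-regret guarantee. Prajapat et al. [6] separate measurement sites from coverage positions for a different objective. The remedy behind our sampling condition is therefore not new. Our contribution is to show that [1] needs a remedy, and to give a short proof that a weak one suffices.

Wei et al. [7], [8] alternate learning and coverage phases and obtain sublinear regret under a different definition. Corollary 1 adapts the $T^{2/3}$ trade-off of [7]. The difficulty of observing one quantity while paying for another is familiar from partial monitoring [9]. We know of no earlier counterexample to the theorem of [1].

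## II. COVERAGE OF A FINITE DOMAIN

Let $D\subset\mathbb R^n$ be finite, let $Q$ be its convex hull, and put $d=\max_{q,q'\in D}\|q-q'\|^2$. Any two points of $Q$ are at squared distance at most $d$. For $w:D\to\mathbb R$ and a configuration $\mathbf x\in Q^N$ of $N$ robots, the locational cost is

$$\mathcal H(w,\mathbf x)=\sum_{q\in D}w(q)\min_i\|q-x_i\|^2 .$$

Write $w(W)=\sum_{q\in W}w(q)$. A point $c$ is a *centroid* of $W\subseteq D$ for $w$ if $\sum_{q\in W}w(q)(q-c)=0$. In that case, expanding the square gives, for every $x$ and regardless of the signs of $w$,

$$\sum_{q\in W}w(q)\|q-x\|^2=\sum_{q\in W}w(q)\|q-c\|^2+w(W)\|x-c\|^2. \tag{1}$$

The true density is $\phi$, and $A=\phi(D)$ is its total mass.

## III. THE GAUSSIAN PROCESS MODEL

The field $\phi$ is a Gaussian process on $Q$ whose kernel satisfies $k(x,x)\le1$, as does the kernel used in [1]. A measurement at $z$ returns $\phi(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Measurement sites may depend on earlier data.

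For a list of sites $\mathbf z=(z_1,\dots,z_m)$, put $\mathbf K_{\mathbf z}=[k(z_i,z_j)]$ and $\mathbf k_{\mathbf z}(x)=[k(z_i,x)]$. The posterior is Gaussian, and its variance at $x$ is

$$k(x,x)-\mathbf k_{\mathbf z}(x)^\intercal(\mathbf K_{\mathbf z}+\sigma^2\mathbf I)^{-1}\mathbf k_{\mathbf z}(x). \tag{2}$$

For fixed sites, (2) is the least mean-square error of an affine prediction of $\phi(x)$. It therefore cannot increase when sites are added. This is an inequality between functions of the sites, so it also applies to sites chosen adaptively. We write $\mu^{(t)}$ and $\sigma^{(t)}$ for the posterior mean and standard deviation after $t$ iterations.

Fix a set $S$ with $D\subseteq S\subseteq Q$. The choice in [1] is $S=D$. The maximal information gain is

$$\xi^{(m)}=\sup_{\mathbf z\in S^m}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_{\mathbf z}).$$

Sites may repeat, as they must when $m>|S|$.

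## IV. ALGORITHMS AND REGRET

### A. The Algorithms and the Published Claim

Fix $\delta\in(0,1)$, weights $\gamma^{(t)}\in[0,1]$, and a positive non-decreasing sequence $\pi^{(t)}$ with $\sum_t1/\pi^{(t)}=1$. Set

$$\beta^{(t)}=2\log\frac{|D|\pi^{(t)}}{\delta},\qquad \ell^{(t)}=\mu^{(t-1)}-\sqrt{\beta^{(t)}}\,\sigma^{(t-1)}.$$

The surrogate density of [1] is $\phi^{(t)}=\ell^{(t)}$. The case of negative values is not discussed there. Our upper bounds allow either $\phi^{(t)}=\ell^{(t)}$ or its truncation $\phi^{(t)}=\max\{\ell^{(t)},0\}$.

At iteration $t$, robot $i$ moves to

$$x_i^{(t)}=(1-\gamma^{(t)})\,c_i^{(t)}+\gamma^{(t)}e_i^{(t)}. \tag{3}$$

Here $c_i^{(t)}$ is a centroid for the surrogate and $e_i^{(t)}\in D$ is an estimation point. LEC obtains the estimation points from a lookahead routine. VEC maximizes $\sigma^{(t-1)}$ over each robot's previous Voronoi cell, so one of its estimation points maximizes $\sigma^{(t-1)}$ over $D$. In [1], the measurements are taken at the points $x_i^{(t)}$.

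**Definition 1.** *The regret is $R^{(T)}=\sum_{t=1}^Tr^{(t)}$, where*
$$r^{(t)}=\mathcal H(\phi,\mathbf x^{(t)})-\mathcal H^*,\qquad \mathcal H^*=\min_{\mathbf x\in Q^N}\mathcal H(\phi,\mathbf x).$$

**Assumptions.** Those of [1] are the following.

**(A1)** *The prior is known.*

**(A2)** *The domain $D$ is finite.*

**(A3)** *The coverage step is globally optimal. That is, the points $c_i^{(t)}\in Q$ are centroids for $\phi^{(t)}$ of the cells $W_i$ of a partition of $D$, and*
$$\sum_i\sum_{q\in W_i}\phi^{(t)}(q)\|q-c_i^{(t)}\|^2=\min_{\mathbf x\in Q^N}\mathcal H(\phi^{(t)},\mathbf x).$$

This is the form in which (A3) enters the proof in [1]. For a nonnegative surrogate, any minimizer satisfies it together with its Voronoi cells.

In addition, [1] takes $\phi\ge0$, which a Gaussian prior does not guarantee. We therefore claim our bounds for the realizations that are nonnegative on $D$. The counterexample uses only such realizations.

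Let $\eta=8d^2|D|^2/\log(1+\sigma^{-2})$. Theorem 1 of [1] claims that, under (A1)–(A3) and with probability at least $1-\delta$,

$$R^{(T)}\le\sqrt{\eta NT\beta^{(T)}\xi^{(T)}}+o(T)\qquad\text{if }\sum_{t\le T}(\gamma^{(t)})^2=o(T), \tag{4}$$

$$R^{(T)}\le\sqrt{\eta NT\beta^{(T)}\xi^{(T)}}+dA\frac{\pi^2}{6}\qquad\text{if }\gamma^{(t)}=1/t. \tag{5}$$

The gap is the last step of display (16) in [1]. That step bounds the estimation error throughout $D$ by the largest standard deviation *at the robots' positions*. It would be justified by the following condition with $\Lambda=1$, but (3) does not ensure the condition.

**(A4)** *For a constant $\Lambda$, every iteration $t$ includes a measurement at a site $z^{(t)}\in S$ with*
$$\frac1{|D|}\sum_{q\in D}\sigma^{(t-1)}(q)\le\sqrt\Lambda\;\sigma^{(t-1)}(z^{(t)}).$$

### B. Theoretical Results

From here on, the measurement sites need not be the positions (3), although the regret is always evaluated at those positions.

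**Lemma 1.** *Let $z_1,\dots,z_m\in S$. Let $s_j^2$ be the variance (2) at $z_j$, computed from any list of sites that includes the list $z_1,\dots,z_{j-1}$. Then*
$$\sum_{j=1}^ms_j^2\le\frac{2\xi^{(m)}}{\log(1+\sigma^{-2})}.$$

*Proof.* Let $v_j$ be the variance at $z_j$ computed from $z_1,\dots,z_{j-1}$ alone, so that $s_j^2\le v_j\le1$. By (2), the successive Schur complements of $\mathbf I+\sigma^{-2}\mathbf K_{\mathbf z}$ are $1+\sigma^{-2}v_j$. Since $1+av\ge(1+a)^v$ for $a\ge0$ and $v\in[0,1]$,
$$e^{2\xi^{(m)}}\ge\prod_j(1+\sigma^{-2}v_j)\ge(1+\sigma^{-2})^{\sum_js_j^2}.\qquad\square$$

**Lemma 2.** *Let $G$ be the event that $0\le\phi(q)-\ell^{(t)}(q)\le2\sqrt{\beta^{(t)}}\sigma^{(t-1)}(q)$ for all $q\in D$ and $t\ge1$. Then $\Pr(G)\ge1-\delta$.*

*Proof.* A standard normal variable $Z$ satisfies $\Pr(|Z|>u)\le e^{-u^2/2}$. Given the earlier data, $\phi(q)$ is normal with mean $\mu^{(t-1)}(q)$ and standard deviation $\sigma^{(t-1)}(q)$. Hence the pair $(q,t)$ fails with probability at most $\delta/(|D|\pi^{(t)})$. Sum over $q$ and $t$. $\square$

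**Theorem 1.** *Assume (A1)–(A4). With probability at least $1-\delta$, if $\phi\ge0$ on $D$, then for every $T$*

$$R^{(T)}\le\sqrt{\eta\Lambda T\beta^{(T)}\xi^{(T)}}+dA\sum_{t=1}^T(\gamma^{(t)})^2. \tag{6}$$

*In particular, (4) and (5) hold when $\Lambda\le N$.*

*Proof.* Work on $G$ with $\phi\ge0$. Fix $t$ and write $w=\phi^{(t)}$, dropping the superscripts on $\mathbf x$, $c_i$ and $\gamma$. For either choice of surrogate, $0\le\phi-w\le2\sqrt{\beta^{(t)}}\sigma^{(t-1)}$ on $D$.

Let robot $i$ serve the cell $W_i$ from (A3). This costs at least as much as serving each point by its nearest robot. By (1) and (A3),

$$\begin{aligned}
\mathcal H(\phi,\mathbf x)&\le\sum_i\sum_{q\in W_i}\phi(q)\|q-x_i\|^2\\
&\le d\sum_{q\in D}(\phi-w)(q)+\sum_i\sum_{q\in W_i}w(q)\|q-x_i\|^2\\
&=d\sum_{q\in D}(\phi-w)(q)+\min\mathcal H(w,\cdot)+\sum_iw(W_i)\|x_i-c_i\|^2 .
\end{aligned}$$

Because $w\le\phi$, the middle term is at most $\mathcal H^*$. The last term is at most $dA\gamma^2$, since $w(W_i)\le\phi(W_i)$ and (3) gives $\|x_i-c_i\|^2\le d\gamma^2$. Thus

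$$r^{(t)}\le2d\sqrt{\beta^{(t)}}\sum_{q\in D}\sigma^{(t-1)}(q)+dA(\gamma^{(t)})^2. \tag{7}$$

Put $s_t=\sigma^{(t-1)}(z^{(t)})$. By (A4), for $t\le T$ the first term of (7) is at most $2d|D|\sqrt{\Lambda\beta^{(T)}}\,s_t$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\sum_{t=1}^Ts_t\le\sqrt{\frac{2T\xi^{(T)}}{\log(1+\sigma^{-2})}}.$$
Summing (7) proves (6). For (5), use $\sum_tt^{-2}=\pi^2/6$. $\square$

**Remark 1.** The proof keeps one measurement per iteration and ignores the others. This removes two steps of [1]: its information inequality for batches (Lemma 1 there) and its comparison of $NT$ with $T$ samples (display (18) there). The second of these was the source of the factor $N$.

**Remark 2.** Condition (A4) holds with $\Lambda=1$ and $S=D$ whenever each iteration measures a maximizer of $\sigma^{(t-1)}$ over $D$. This covers VEC with its measurements moved to the points $e_i^{(t)}$. It also covers either algorithm with one extra measurement at such a maximizer. In these cases (6) improves the leading term of (4) and (5) by a factor $\sqrt N$. Definition 1 does not charge for the trip to the measurement site.

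If robots can measure only at the positions (3), VEC still has sublinear regret once the weights are no longer required to decrease.

**Corollary 1.** *Assume (A1)–(A3) and take $S=D$. Run VEC with measurements at the positions (3), with $\gamma^{(t)}=1$ for $t\in\{\lfloor j^{3/2}\rfloor:j\ge1\}$ and $\gamma^{(t)}=0$ otherwise. With probability at least $1-\delta$, if $\phi\ge0$ on $D$, then for every $T$*
$$R^{(T)}\le\tfrac32\sqrt{\eta\beta^{(T)}\xi^{(T)}}\;T^{2/3}+dA(T+1)^{2/3}.$$

*Proof.* The sequence $u_t=\max_D\sigma^{(t-1)}$ is non-increasing. Before an iteration $t\le T$ there are $\lceil t^{2/3}\rceil-1$ iterations with weight $1$, and each of them measures a point of maximal variance. Apply Lemma 1 to these points, followed by a maximizer of $\sigma^{(t-1)}$. Since $\xi^{(m)}$ is non-decreasing in $m$, this gives
$$t^{2/3}u_t^2\le\frac{2\xi^{(T)}}{\log(1+\sigma^{-2})}.$$
Insert this in (7), which did not use (A4). Finally, $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$, and at most $(T+1)^{2/3}$ of the first $T$ weights equal $1$. $\square$

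## V. A COUNTEREXAMPLE

### A. The Instance

Take $N=1$ and $D=\{0,1\}$, so that $Q=[0,1]$ and $d=1$. Set
$$\sigma^2=\delta=\tfrac1{100},\qquad\pi^{(t)}=\frac{\pi^2t^2}{6},\qquad\gamma^{(t)}=\frac1t.$$
The prior mean is the constant $27$. This is the linear mean $\rho^\intercal x$ of [1] if the segment is placed at height $1$ in the plane and $\rho=(0,27)$.

With $f(x)=\max\{0,4x-3\}$, consider the two kernels
$$k_1(x,x')=\exp\Big(-\frac{(x-x')^2}{2\tau^2}\Big),\quad\tau=\tfrac1{25},\qquad k_2(x,x')=f(x)f(x')+f(1-x)f(1-x').$$
For $x\in[0,\frac34]$ they satisfy

$$k_1(x,1)^2\le e^{-625/16}<10^{-15},\qquad k_2(x,1)=0. \tag{8}$$

The robot runs LEC or VEC and measures at $x^{(t)}$, as in [1]. We let $c^{(t)}$ minimize $\mathcal H(\ell^{(t)},\cdot)$ over $[0,1]$. When $\ell^{(t)}>0$ on $D$, this is the ordinary centroid. In every case it satisfies (A3) for the truncated surrogate. Thus (A1)–(A3) hold.

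### B. Failure of the Published Bound

**Theorem 2.** *For each of the two kernels there is an event of probability greater than $1/5$ on which $24\le\phi\le30$ on $D$ and the following holds.*

*(i) For $k_1$ and $T=10^{12}$, we have $R^{(T)}>8\cdot10^8$, while the right side of (5), with $S=D$, is less than $2\cdot10^8$. Moreover $\ell^{(t)}>0$ on $D$ for all $t\le T$, so the treatment of negative surrogates plays no role.*

*(ii) For $k_2$, we have $R^{(T)}\ge(T-240)/1200$ for every $T$. Both (4) and (5) fail for all large $T$.*

*Proof.* Since $\gamma^{(1)}=1$, the first measurement is at a point of $D$. Both priors are symmetric under $x\mapsto1-x$, so we may assume $x^{(1)}=0$.

*The event.* The difference $\Delta=\phi(1)-\phi(0)$ is a centered normal variable with variance at most $2$. Its conditional expectations $\Delta_t=\mu^{(t)}(1)-\mu^{(t)}(0)$ form a martingale. Hence $\max\{\Delta_t,0\}^2$ is a submartingale with mean at most $\mathbb E\max\{\Delta,0\}^2\le1$. Doob's maximal inequality gives $\Pr(\sup_t\Delta_t>2)\le\frac14$.

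Let $E$ be the event that $G$ holds, $\Delta\ge0$, $\sup_t\Delta_t\le2$, and $\phi(0),\phi(1)\in[24,30]$. Then
$$\Pr(E)\ge\tfrac12-\tfrac1{100}-\tfrac14-2e^{-9/2}>\tfrac15 .$$
Work on $E$, where $48\le A\le60$. For $k_1$, consider only $t\le10^{12}$.

*The robot never passes $3/4$.* Let $t\ge2$, and suppose that all earlier positions lie in $[0,\frac34]$. The measurement at $0$ gives $\sigma^{(t-1)}(0)\le0.1$. By (2) and (8),
$$\sigma^{(t-1)}(1)^2\ge1-100\sum_{s<t}k(x^{(s)},1)^2\ge0.9,$$
so $\sigma^{(t-1)}(1)\ge0.9$. Also $\beta^{(t)}\ge2\log(400\pi^2/3)>3.75^2$. Writing $\ell_q=\ell^{(t)}(q)$, we obtain
$$\ell_0-\ell_1\ge-\Delta_{t-1}+0.8\sqrt{\beta^{(t)}}\ge1 .$$

If $\ell_1>0$, then $\ell_0+\ell_1\le A\le60$ on $G$, and therefore

$$c^{(t)}=\frac12-\frac{\ell_0-\ell_1}{2(\ell_0+\ell_1)}\le\frac12-\frac1{120}. \tag{9}$$

If $\ell_1\le0$, then for $x\in(0,1]$
$$\mathcal H(\ell^{(t)},x)-\mathcal H(\ell^{(t)},0)=(\ell_0-\ell_1)x^2-2\ell_1x(1-x)>0 .$$
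In this case $c^{(t)}=0$, and the upper bound in (9) again holds. By (3), $x^{(t)}\le\frac12+\frac1{2t}\le\frac34$, which completes the induction.

*The regret.* The optimal position is $c^*=\phi(1)/A\ge\frac12$, and (1) gives $r^{(t)}=A(x^{(t)}-c^*)^2$. For $t\ge240$,
$$x^{(t)}\le c^{(t)}+\frac1t\le\frac12-\frac1{240}.$$
Hence $r^{(t)}\ge48/240^2=1/1200$ for these $t$, and $R^{(T)}\ge(T-240)/1200$.

*Comparison with the claim.* For $\mathbf z\in D^T$, the matrix $\mathbf K_{\mathbf z}$ has rank at most $2$ and trace at most $T$. Thus $\xi^{(T)}\le\log(1+100T)$. For $k_2$ this is true even with $S=Q$. The leading term of (4) and (5) is therefore $O(\sqrt T\log T)$, which proves (ii).

At $T=10^{12}$ we have $\eta=32/\log101<7$, $\beta^{(T)}<123$ and $\xi^{(T)}<33$. The right side of (5) is then below $1.7\cdot10^8+100$, whereas $(T-240)/1200>8\cdot10^8$. On $G$ we also have $\ell^{(t)}\ge24-2\sqrt{123}>0$ on $D$ for all $t\le T$. This proves (i). $\square$

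**Remark 3.** Requiring the robot to stand on $D$ does not rescue the claim. Let $D$ be the grid of mesh $10^{-3}$ in $[0,1]$. Let $\phi(0)$ and $\phi(1)$ be independent $\mathcal N(27,1)$ variables, let $\phi=0$ elsewhere, and round $x^{(t)}$ down to the grid. The proof of (ii) still applies, because the new points carry no weight, $\beta^{(t)}$ only increases, and rounding preserves the upper bounds on $x^{(t)}$. Restricting the optimal position to the grid lowers $r^{(t)}$ by at most $60\cdot10^{-6}<1/1200$, so the regret remains linear.

## VI. CONCLUSIONS

The regret bound of [1] does not follow from its stated assumptions. Under the additional condition (A4) with $\Lambda\le N$, it holds with its original constants and has a short proof. One measurement of maximal variance per iteration is enough for (A4), and it removes the factor $\sqrt N$.

The counterexample concerns the general guarantee and says nothing against the short-horizon experiments of [1]. We have not settled whether the asymptotic claim (4) also fails for a single fixed squared-exponential kernel with $\gamma^{(t)}=1/t$.
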